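# How many voxels can the multiplier bootstrap handle? Sharp resolution limits for functional data with a smooth covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier bootstrap for voxelwise tests in a functional linear model is usually justified by a Hölder condition on the sample paths of the errors. We ask how many voxels $p$ it can handle with $n$ subjects when only the covariance is known to be smooth. Let the errors be i.i.d. on a $g$-dimensional rectangle and Hölder of order $\alpha\le1$ in mean square. Put $\kappa(p)=0$, $\log^*p$ or $\log\log p/\log\{g/(g-2\alpha)\}$ according as $2\alpha>g$, $2\alpha=g$ or $2\alpha<g$. For regular designs and shrinking voxels, the bootstrap test of the global null hypothesis is asymptotically exact if the errors are bounded and $\kappa(p)=o(\sqrt n)$. The same holds if their supremum norm has $r\ge2$ moments and $\kappa(p)=O(n^{(r-2)/(2r-2)})$. For two groups with unequal limiting proportions, observed on a regular grid, these conditions are also necessary for validity over the respective error classes. The proofs rest on a maximal inequality, with an optimal leading constant, for sums of independent but not identically distributed processes.

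**AMS subject classification:** 62F40, 60F17

**Keywords:** Multiplier bootstrap; Functional central limit theorem; Infill asymptotics; Maximal inequality; Familywise error rate

## 1. Introduction

A brain imaging study typically fits the same regression model at a very large number of voxels and compares the largest test statistic with a resampled critical value. Zhu et al. [1] obtained this critical value from a multiplier bootstrap. Chang and Ogden [2] justified a simplified version when the voxels shrink as the number of subjects grows. They assume that the error images satisfy
$$|\epsilon_i(s)-\epsilon_i(t)|\le M_i\|s-t\|^\alpha,\qquad EM_i^2<\infty, \tag{1}$$
so that the Jain–Marcus theorem [3] applies. This assumption remains standard; see, e.g., [4]. They also tie resolution to smoothness, since their proof uses at least of the order of $n^{1/\alpha}$ voxels along each side of the image.

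What is the true relation between smoothness and resolution? Under (1) the sums are asymptotically equicontinuous, so the voxels may shrink at any rate. However, the smoothness that is estimated in an imaging study is that of the covariance, which corresponds to the weaker condition
$$E\{\epsilon_i(s)-\epsilon_i(t)\}^2\le K^2\|s-t\|^{2\alpha}. \tag{2}$$
We show that under (2) the resolution can be too *fine*, and we determine when this happens.

On the continuum, the consequences of (2) are classical. It implies the functional central limit theorem (FCLT) when $2\alpha>g$, where $g$ is the dimension of the image (Hahn [5], Pisier [6]). For curves, Hahn and Klass [7] and Hahn [8] showed that the exponent cannot be lowered. Since $\alpha\le1$, this leaves out all images of dimension two or more, as well as curves with the covariance of Brownian motion.

On a finite grid an FCLT is not needed. Bastian and Kutta [9] use this to work on grids of polynomial size, assuming smoothness only of the Gaussian limit; see also [10]. High-dimensional bootstrap theory [11] allows $\log p$ to be a power of $n$. The strongest general Gaussian approximation that we know of is due to Chernozhukov, Chetverikov, Kato and Koike [12]. Under (2), with variances bounded away from zero, it allows $\log p=o(\sqrt n)$ for bounded errors, and $\log p=o(n^{(r-2)/(2r-2)})$ when the supremum norm has $r>2$ moments. Their bounds are sharp when nothing is known about the covariance beyond the expected maximum of the Gaussian vector.

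We show that (2) allows $\log p$ in these conditions to be replaced by the following quantity.

| Smoothness | $\kappa(p)$ | Examples |
|---|---|---|
| $2\alpha>g$ | $0$ | curves with $\alpha>1/2$ |
| $2\alpha=g$ | $\log^*p$ | curves with $\alpha=1/2$; planar images with $\alpha=1$ |
| $2\alpha<g$ | $\log\log p\,/\log\{g/(g-2\alpha)\}$ | all three-dimensional images |

Here $\log^*p$ is the height of the shortest tower of twos that reaches $p$. For bounded errors and regular designs, the bootstrap therefore tolerates $\exp\exp\{o(\sqrt n)\}$ voxels when $2\alpha<g$, and a tower of height $o(\sqrt n)$ when $2\alpha=g$. Neither range can be enlarged. Outside it, an unbalanced two-group comparison on a regular grid can have a familywise error rate arbitrarily close to one along a subsequence, even for a fixed, bounded, stationary error field with Lipschitz paths.

The quantity $\kappa(p)$ is the number of subjects whose narrow peaks can be lined up at a single voxel. The Lindeberg condition makes any one subject negligible, and with $p$ voxels we need any $\kappa(p)$ subjects to be negligible together.

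Section 2 describes the model and the procedure. Section 3 gives the maximal inequality, and Section 4 the resulting bootstrap theorem for triangular arrays. Section 5 treats imaging data and shows that the conditions are sharp. All proofs are in the Appendix.

## 2. Framework and bootstrap method

We use the setting of [2]. Let $T$ be a compact rectangle in $\mathbb R^g$, divided into $p_n$ voxels. Write $V_n$ for the set of their centers and $s_n(t)$ for the center of the voxel containing $t$. The model is
$$y(t)=\mathbf X\beta(t)+\epsilon(t),\qquad t\in T,$$
where $\mathbf X$ is a deterministic $n\times k$ matrix of full rank and $k$ is fixed. The null hypothesis is that $\beta_k(t)=0$ for all $t$. All probabilities are computed under this hypothesis.

Let $(b_{n,1},\dots,b_{n,n})$ be the last row of $(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$, rescaled so that $\sum_ib_{n,i}^2=1$. The rescaling does not affect the test. Let $z_i$ hold the first $k-1$ covariates of subject $i$, and let $\tilde r_i(v)$ be the residuals from regressing $y_i(v)$ on $z_i$. Throughout, the multipliers $c_i$ are independent symmetric signs, independent of the data, and $P_c$ and $E_c$ refer to them alone. The procedure has three steps.

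(B1) Compute $S_n(v)=\sum_ib_{n,i}y_i(v)$, which equals $\sum_ib_{n,i}\epsilon_i(v)$, and $F_n=\max_{v\in V_n}|S_n(v)|$.

(B2) Form $\hat S_n(v)=\sum_ic_ib_{n,i}\tilde r_i(v)$ and $\hat F_n=\max_{v\in V_n}|\hat S_n(v)|$.

(B3) Reject at level $\gamma\in(0,1)$ if $\hat P_n=P_c(\hat F_n\ge F_n)$ is at most $\gamma$.

The familywise error rate under the null hypothesis is $P(\hat P_n\le\gamma)$.

## 3. Preliminaries and a maximal inequality

In this section and the next, $(T,\rho)$ is any semimetric space of diameter at most one. Let $Z_{n,1},\dots,Z_{n,n}$ be independent, mean zero, square integrable processes on $T$, and put $X_n=\sum_iZ_{n,i}$. We impose a dimension condition and a smoothness condition.

(A1) There are constants $A,D>0$ such that, for $0<x\le x'$, every subset of $T$ of diameter at most $x'$ whose points are more than $x$ apart has at most $A(x'/x)^D$ points.

(A2) $\sum_iE\{Z_{n,i}(s)-Z_{n,i}(t)\}^2\le K^2\rho^2(s,t)$ for all $s,t\in T$, where $K>0$.

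A rectangle in $\mathbb R^g$ with $\rho$ proportional to $\|s-t\|^\alpha$ satisfies (A1) with $D=g/\alpha$.

Let $e_0=1$, $e_{j+1}=2^{e_j}$ and $\log^*p=\min\{j:e_j\ge p\}$. For $p\ge3$, define
$$\kappa(p)=\begin{cases}0,&D<2,\\ \log^*p,&D=2,\\ \log\log p\,/\log\{D/(D-2)\},&D>2.\end{cases}$$

Let $W_{n,i}$ be any random variables with $|Z_{n,i}(s)-Z_{n,i}(t)|\le W_{n,i}$ for all $s,t$. Write $R_n(x)$ for the sum of the $\min(\lceil x\rceil,n)$ largest of them. Then $R_n(0)=0$ and
$$R_n(qx)\le\lceil q\rceil R_n(x),\qquad q>0. \tag{3}$$

**Theorem 1 (Maximal Inequality).** *Assume (A1) and let $0<\eta<1$. There are a finite $\eta$-net $T_\eta$ of $T$ and a constant $C_\eta$, equal to zero if $D\le2$, with the following property. For every set $V\subset T$ of $p\ge3$ points there is a map $\pi:V\to T_\eta$, with $\rho(v,\pi v)\le\eta$, such that*
$$P\Big\{\max_{v\in V}|X_n(v)-X_n(\pi v)|>K\eta+R_n\big((1+\eta)\kappa(p)+C_\eta\big)\Big\}\le\eta$$
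*for every $n$ and all processes satisfying (A2).*

**Remark 1.** Neither $T_\eta$ nor $C_\eta$ depends on $V$, $n$ or the processes. For normalized sums of bounded i.i.d. processes the theorem gives
$$\max_{v\in V}|X_n(v)|=O_P\{1+\kappa(p)/\sqrt n\}.$$
Chaining with Bernstein's inequality gives $\log p$ in place of $\kappa(p)$. No bracketing or uniform entropy condition is assumed here. Theorem 4(i) shows that for rectangles with $D\ge2$ the factor $1+\eta$ cannot be replaced by a number below one. The case $D<2$ is classical [6] and is included for completeness.

## 4. Main bootstrap results

Put $\tilde X_n=\sum_ic_iZ_{n,i}$. Let $\|\cdot\|_T$ be the norm of $\ell^\infty(T)$, and let $BL_1$ be the set of functions on $\ell^\infty(T)$ that are bounded by one and have Lipschitz constant at most one. A process $Y_n$ *converges conditionally* to $X$ if
$$\sup_{f\in BL_1}|E_cf(Y_n)-Ef(X)|\to0$$
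in outer probability; see [13].

**Theorem 2 (Main Bootstrap Theorem).** *Assume (A1) and (A2), with $K$ not depending on $n$. Let $V_n\subset T$ have $p_n\ge3$ points, and let $s_n:T\to V_n$ satisfy $\sup_t\rho(t,s_n(t))\to0$. Suppose also that:*

(B) *$\sum_iE[Z_{n,i}^2(t)1\{|Z_{n,i}(t)|>\eta\}]\to0$ for every $t\in T$ and $\eta>0$;*

(C) *$H(s,t)=\lim_nEX_n(s)X_n(t)$ exists and is finite for every $s,t\in T$;*

(D) *$R_n(\kappa(p_n))\to0$ in probability.*

*Then $X_n\circ s_n$ converges weakly in $\ell^\infty(T)$ to a centered Gaussian process $X$ with covariance $H$ and uniformly $\rho$-continuous paths, and $\tilde X_n\circ s_n$ converges conditionally to $X$.*

**Remark 2.** The theorem concerns the interpolated processes. The uninterpolated sums $X_n$ need not converge, so it cannot be deduced from an FCLT for them. Condition (D) is the only upper limit on the resolution, and it is vacuous when $D<2$.

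## 5. Main results for application to functional data

We return to the model of Section 2. Fix $0<\alpha\le1$ and define $\kappa$ with $D=g/\alpha$.

**Theorem 3.** *Suppose that the largest voxel diameter tends to zero and that the following conditions hold.*

(I1) *$B_n=\max_i|b_{n,i}|\to0$, the $z_i$ are uniformly bounded, and $n^{-1}\sum_iz_iz_i^T$ has a positive definite limit.*

(I2) *The $\epsilon_i$ are i.i.d. with a law that does not depend on $n$. They have mean zero and continuous paths, satisfy (2), and have $0<E\|\epsilon_i\|_T^2<\infty$.*

(I3) *The sum of the $\min(\lceil\kappa(p_n)\rceil,n)$ largest of the numbers $|b_{n,i}|\,\|\epsilon_i\|_T$ tends to zero in probability.*

*Let $X$ be the continuous centered Gaussian process with the covariance of $\epsilon_1$. Then $S_n\circ s_n$ converges weakly to $X$, $\hat S_n\circ s_n$ converges conditionally to $X$, and $P(\hat P_n\le\gamma)\to\gamma$ for every $\gamma\in(0,1)$.*

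*If $B_n=O(n^{-1/2})$, then (I3) holds in each of the following cases:*

(a) *$\|\epsilon_1\|_T$ is bounded and $\kappa(p_n)=o(\sqrt n)$;*

(b) *$E\|\epsilon_1\|_T^r<\infty$ for some $r\ge2$, and $\kappa(p_n)=O(n^{(r-2)/(2r-2)})$.*

To state the converse, let $\mathcal E_r$ be the class of error laws that satisfy (I2) and $E\|\epsilon_1\|_T^r<\infty$. Let $\mathcal E_\infty$ be the subclass for which $\|\epsilon_1\|_T$ is bounded. The *two-group design* has an intercept and a group indicator, and the coefficient of the indicator is tested.

**Theorem 4.** *Let $2\alpha\le g$. Divide $T=[0,1]^g$ into $p_n=N_n^g$ equal cubes, where $N_n\to\infty$.*

(i) *Suppose that $\kappa(p_n)/\sqrt n\to\infty$ and $\kappa(p_n)=O(n/\log^4n)$. Every law in $\mathcal E_\infty$ with $\sup_{s,t}|\epsilon_1(s)-\epsilon_1(t)|\le1$ satisfies*
$$\max_{v\in V_n}\Big|\sum_{i=1}^n\epsilon_i(v)\Big|\le\{1+o_P(1)\}\,\kappa(p_n).$$
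*There is one such law, not depending on $(N_n)$, for which equality holds.*

(ii) *Consider the two-group design, with the proportion in the smaller group tending to $\omega\in(0,1/2)$. Fix $\gamma,\eta\in(0,1)$. If $\kappa(p_n)\ne o(\sqrt n)$, there is a law in $\mathcal E_\infty$ for which*
$$\limsup_{n\to\infty}P(\hat P_n\le\gamma)\ge1-\eta. \tag{4}$$
*If $2\le r<\infty$ and $\kappa(p_n)\ne O(n^{(r-2)/(2r-2)})$, there is a law in $\mathcal E_r$ for which (4) holds.*

*In both parts the examples can be taken to be stationary fields with Lipschitz paths.*

**Remark 3.** In the setting of Theorem 4(ii), the two theorems give a complete answer. The test has asymptotic level $\gamma$ for every law in $\mathcal E_\infty$ if and only if $\kappa(p_n)=o(\sqrt n)$. It has this level for every law in $\mathcal E_r$ if and only if $\kappa(p_n)=O(n^{(r-2)/(2r-2)})$.

In particular, with only two moments of $\|\epsilon_1\|_T$, no sequence $p_n\to\infty$ is safe. With any higher moment, doubly exponential growth is allowed. The examples satisfy the inequality in (1) with $M_i<\infty$, and only the moment condition on $M_i$ fails.

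## 6. Discussion

The pathwise condition (1) and the covariance condition (2) lead to the same Gaussian limit. For regular designs, and errors whose supremum norm has more than two moments, they also lead to the same conclusions about the bootstrap until the grid is doubly exponentially large. In this asymptotic sense the classical counterexamples to the FCLT are no obstacle to voxelwise inference.

We have not obtained rates for the error in the level, and the net $T_\eta$ in Theorem 1 may be large. The failure of the test in Theorem 4(ii) uses skewed errors and unequal groups, and we do not claim it for symmetric errors or balanced designs. We have also not treated covariances with more smoothness than (2) can express.

## Appendix

The letter $C$ denotes constants that may change from line to line.

### A.1. Proof of Theorem 1

We follow a chain from coarse to fine scales and remove a subject the first time it has a large increment. This stopping device comes from the proof of the bracketing central limit theorem (Ossiander [14]). No brackets are available here, so we instead count the subjects that can be removed along any one chain.

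By scaling we may take $K=1$. We drop the subscript $n$, and constants $C$ depend only on $A$ and $D$. For each integer $l\ge0$, let $\mathcal T_l$ be a maximal subset of $T$ whose points are more than $2^{-l}$ apart. Its elements are the *nodes of level $l$*, and $|\mathcal T_l|\le A2^{Dl}$. Give each node of level $l+1$ a parent in $\mathcal T_l$ within distance $2^{-l}$. All descendants of a node of level $l$ then lie within $2^{1-l}$ of it.

We shall choose a large integer $l_0$, not depending on $V$ or the processes, and an integer $L\ge l_0+\log_2p$. For $v\in V$ choose $\pi_Lv\in\mathcal T_L$ within $2^{-L}$ of $v$, and let $\pi_lv$ be its ancestor of level $l$. Take $T_\eta=\mathcal T_{l_0}$ and $\pi=\pi_{l_0}$, so that $\rho(v,\pi v)\le2^{1-l_0}$. By (A2),
$$E\max_v|X(v)-X(\pi_Lv)|^2\le p4^{-L}\le4^{-l_0}. \tag{5}$$
It remains to bound $X(\pi_Lv)-X(\pi_{l_0}v)$.

Let $l_0<l_1<\dots<l_J=L$ be integers and let $\theta_0,\dots,\theta_{J-1}$ be positive. Say that subject $i$ is *flagged* at a node $u$ of level $l_j$, $j<J$, if $|Z_i(w)-Z_i(u)|>\theta_j$ for some descendant $w$ of $u$ of level $l_{j+1}$. Put
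$$q_j=\max_{u\in\mathcal T_{l_j}}\sum_iP(i\text{ is flagged at }u).$$
Let $\nu(v)$ be the number of subjects flagged at one or more of the nodes $\pi_{l_j}v$, $j<J$.

**Lemma 1.** *If $\sum_jq_j\le1$, there is a random variable $Y\ge0$ such that*
$$|X(\pi_Lv)-X(\pi_{l_0}v)|\le Y+R(\nu(v))\quad\text{for all }v\in V$$
*and*
$$EY\le C\sum_{j<J}\big(2^{-l_j}l_{j+1}^{1/2}+\theta_jl_{j+1}\big).$$

**Proof.** Write $u_j=\pi_{l_j}v$ and $\Delta_{ij}=Z_i(u_{j+1})-Z_i(u_j)$. Let $\chi_{ij}$ be the indicator that $i$ is flagged at none of $u_0,\dots,u_j$. The difference
$$Z_i(u_J)-Z_i(u_0)-\sum_{j<J}\chi_{ij}\Delta_{ij}$$
is zero if $i$ is never flagged along the chain. If $i$ is first flagged at $u_j$, it equals $Z_i(u_J)-Z_i(u_j)$, which is at most $W_i$ in absolute value. The first assertion therefore holds with
$$Y=\sum_{j<J}\max_v\Big|\sum_i\chi_{ij}\Delta_{ij}\Big|.$$

The variables $\chi_{ij}\Delta_{ij}$ are independent over $i$ and bounded by $\theta_j$, and their second moments sum to at most $4^{1-l_j}$. They depend on $v$ only through $u_{j+1}$, which takes at most $A2^{Dl_{j+1}}$ values. The maximal form of Bernstein's inequality [13, Lemmas 2.2.9 and 2.2.10] gives
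$$E\max_v\Big|\sum_i(\chi_{ij}\Delta_{ij}-E\chi_{ij}\Delta_{ij})\Big|\le C\big(2^{-l_j}l_{j+1}^{1/2}+\theta_jl_{j+1}\big).$$
Since $E\Delta_{ij}=0$, the Cauchy–Schwarz inequality bounds the centering term:
$$\Big|\sum_iE\chi_{ij}\Delta_{ij}\Big|=\Big|\sum_iE(1-\chi_{ij})\Delta_{ij}\Big|\le(q_0+\dots+q_j)^{1/2}\,2^{1-l_j}\le2^{1-l_j}.\qquad\blacksquare$$

**Proof of Theorem 1.** Below, $o(1)$ denotes a bound that tends to zero as $l_0\to\infty$, uniformly in $V$ and the processes.

*Case $D<2$.* Take $L=l_0+\lceil\log_2p\rceil$. Bounding each squared maximum by a sum of squares gives
$$E\max_v|X(\pi_Lv)-X(\pi_{l_0}v)|\le\sum_{l\ge l_0}(A2^{D(l+1)})^{1/2}2^{-l}=o(1).$$
This, (5) and Markov's inequality prove the theorem in this case.

*Case $D=2$.* Take $l_0\ge64$ and
$$l_{j+1}=\lceil2^{l_j/8}\rceil,\qquad\theta_j=2^{-l_j/4},\qquad J=\log^*p.$$
The $l_j$ increase strictly. Since $2^{l_0x/8}\ge l_02^x$ for $x\ge1$, induction gives $l_j\ge l_0e_j$. Hence $L\ge l_0p\ge l_0+\log_2p$.

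We bound $q_j$ by the Rademacher–Menshov argument. Fix $u\in\mathcal T_{l_j}$. For $l\ge l_j$, condition (A1) shows that $u$ has at most $64A\,4^{l-l_j}$ descendants of level $l+1$. For each of them, the second moments of the increments from its parent sum over $i$ to at most $4^{-l}$. Apply the Cauchy–Schwarz inequality along the path from $u$ to a descendant $w$ of level $l_{j+1}$, and then sum over all edges below $u$ down to that level. This gives
$$\sum_iE\max_w|Z_i(w)-Z_i(u)|^2\le l_{j+1}\sum_{l=l_j}^{l_{j+1}-1}64A\,4^{l-l_j}4^{-l}\le64A\,l_{j+1}^24^{-l_j}.$$
By Chebyshev's inequality, $q_j\le C2^{-5l_j/4}$. Lemma 1 thus applies for large $l_0$, with $EY\le C\sum_j2^{-l_j/8}=o(1)$.

By independence, the probability that two subjects are flagged at a given node of level $l_j$ is at most $q_j^2$. The probability that this happens at some node is at most
$$\sum_jA4^{l_j}q_j^2\le C\sum_j2^{-l_j/2}=o(1).$$
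Outside this event, $\nu(v)\le J=\log^*p$ for every $v$. Together with (5) and Lemma 1, this proves the theorem in this case.

*Case $D>2$.* Choose $\delta\in(0,1/2)$ so small that $a=(2-3\delta)/(D+\delta)$ satisfies
$$(1+\eta)\log\frac1{1-a}\ge\log\frac D{D-2}. \tag{6}$$
Take $l_j=l_0+j$, $\theta_j=2^{-\delta l_j}$ and $J=\lceil\log_2p\rceil$. A node has at most $A4^D$ children, so $q_j\le C2^{-(2-2\delta)l_j}$. Again Lemma 1 applies for large $l_0$, with $EY=o(1)$.

Let $u$ be a node of level $l$, where $l_0\le l<L$. Let $x_i(u)$ be the first level at which $i$ is flagged among $u$ and its ancestors, with $x_i(u)=0$ if there is none. These variables are independent over $i$. For large $l_0$,
$$E\,2^{(2-3\delta)\sum_ix_i(u)}\le\exp\Big(\sum_jq_j2^{(2-3\delta)l_j}\Big)\le3.$$
By Markov's inequality, $P\{a\sum_ix_i(u)>l\}\le3\cdot2^{-(D+\delta)l}$. Summing over all nodes shows that, outside an event of probability at most $3A\sum_{l\ge l_0}2^{-\delta l}=o(1)$,
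$$a\sum_ix_i(u)\le l\quad\text{for all }u\in\mathcal T_l,\ l_0\le l<L. \tag{7}$$

Suppose that (7) holds, and fix $v$ with $\nu=\nu(v)\ge1$. List the first levels at which its $\nu$ flagged subjects are flagged as $x_{(1)}\le\dots\le x_{(\nu)}$. Put $\sigma_i=x_{(1)}+\dots+x_{(i)}$. Applying (7) to the ancestor of $v$ of level $x_{(i)}$ gives
$$a\sigma_i\le x_{(i)}=\sigma_i-\sigma_{i-1}.$$
Thus $\sigma_i\ge\sigma_{i-1}/(1-a)$, and
$$l_0(1-a)^{1-\nu}\le\sigma_\nu\le L/a\le l_0(1+J)/a.$$
Since $1+J\le4\log p$, inequality (6) yields $\nu\le(1+\eta)\kappa(p)+C_\eta$. Together with (5) and Lemma 1, this completes the proof. ∎

### A.2. Proof of Theorem 2

Once Theorem 1 is available, we can use the finite approximation argument of Kosorok [15] and [2]. A centered Gaussian process with covariance $H$ satisfies $E\{X(s)-X(t)\}^2\le K^2\rho^2(s,t)$. By (A1) and Dudley's entropy bound [13, Corollary 2.2.8], it has a version with bounded, uniformly $\rho$-continuous paths.

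Fix $\eta$ and a map $\bar\pi:T\to T_\eta$ with $\rho(t,\bar\pi t)\le\eta$. Let $\pi$ be the map that Theorem 1 provides for $V_n$. For large $n$,
$$\|X_n\circ s_n-X_n\circ\bar\pi\|_T\le\max_{v\in V_n}|X_n(v)-X_n(\pi v)|+\max_{\substack{u,u'\in T_\eta\\ \rho(u,u')\le3\eta}}|X_n(u)-X_n(u')|.$$
By (3) and (D), the term involving $R_n$ in Theorem 1 tends to zero in probability. By (B) and (C), the last maximum converges in law to the same maximum for $X$. Uniform continuity of $X$ now gives
$$\lim_{\eta\to0}\limsup_{n\to\infty}E\min\{2,\|X_n\circ s_n-X_n\circ\bar\pi\|_T\}=0. \tag{8}$$
Also $X_n\circ\bar\pi$ converges weakly to $X\circ\bar\pi$, and $\|X\circ\bar\pi-X\|_T\to0$ almost surely as $\eta\to0$. This proves the weak convergence.

The array $c_iZ_{n,i}$ satisfies the same conditions with the same $W_{n,i}$, so (8) also holds for $\tilde X_n$. Conditions (B) and (C) imply that, in probability,
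$$\max_i|Z_{n,i}(t)|\to0,\qquad\sum_iZ_{n,i}(s)Z_{n,i}(t)\to H(s,t).$$
Apply the Lindeberg theorem to the multipliers along subsequences on which these limits hold almost surely for all $s,t\in T_\eta$. It shows that $\tilde X_n\circ\bar\pi$ converges conditionally to $X\circ\bar\pi$. For $f\in BL_1$,
$$\begin{aligned}|E_cf(\tilde X_n\circ s_n)-Ef(X)|\le{}&E_c\min\{2,\|\tilde X_n\circ s_n-\tilde X_n\circ\bar\pi\|_T\}\\&+|E_cf(\tilde X_n\circ\bar\pi)-Ef(X\circ\bar\pi)|+E\min\{2,\|X\circ\bar\pi-X\|_T\}.\end{aligned}$$
Take the supremum over $f$, let $n\to\infty$, and then let $\eta\to0$. ∎

### A.3. Proof of Theorem 3

Theorem 2 applies with $Z_{n,i}=b_{n,i}\epsilon_i$ and $W_{n,i}=2|b_{n,i}|\|\epsilon_i\|_T$. Indeed, (B) follows from $B_n\to0$, the covariance of $X_n$ is that of $\epsilon_1$, and (D) is (I3). This proves the weak convergence, and the conditional convergence with errors in place of residuals.

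Before passing to residuals, we note that $\kappa(p_n)=o(n)$. Otherwise (3) and (I3) would give $\sum_i|b_{n,i}|\|\epsilon_i\|_T\to0$ in probability along a subsequence. This is impossible, because the weighted law of large numbers gives
$$\sum_ib_{n,i}^2\|\epsilon_i\|_T^2\to E\|\epsilon_1\|_T^2>0.$$

The effect of using residuals is
$$\sum_ic_ib_{n,i}\epsilon_i(v)-\hat S_n(v)=\Big(\sum_ic_ib_{n,i}z_i\Big)^T\Big(\frac1n\sum_iz_iz_i^T\Big)^{-1}\frac1n\sum_iz_i\epsilon_i(v). \tag{9}$$
The first two factors are $O_P(1)$ by (I1). Apply Theorem 1 to each coordinate of $n^{-1/2}z_i\epsilon_i$, and bound $R_n$ by (3) and the Cauchy–Schwarz inequality. Outside an event of probability $k\eta$, the norm of the last factor in (9) is bounded, uniformly over $V_n$, by
$$O_P(n^{-1/2})+C'_\eta\Big(\frac{\lceil\kappa(p_n)\rceil}n\Big)^{1/2}\Big(\frac1n\sum_i\|\epsilon_i\|_T^2\Big)^{1/2}=o_P(1).$$
Since $\eta$ is arbitrary, (9) tends to zero in probability uniformly over $V_n$. Hence $\hat S_n\circ s_n$ converges conditionally to $X$.

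The supremum norm of a nonzero, continuous, centered Gaussian process on a compact set has a continuous distribution function [16]. Call it $G$ for our process $X$. The conditional distribution function of $\hat F_n$ converges uniformly to $G$ in probability. Therefore $\hat P_n=1-G(F_n)+o_P(1)$, which is asymptotically uniform on $(0,1)$.

Finally, suppose that $B_n=O(n^{-1/2})$. Case (a) is immediate. In case (b), put $m=\lceil\kappa(p_n)\rceil=o(n)$. For every $x>0$, the $m$ largest of the $\|\epsilon_i\|_T^r$ have sum at most
$$mx+\sum_i\|\epsilon_i\|_T^r1\{\|\epsilon_i\|_T^r>x\},$$
so their sum is $o_P(n)$. By Hölder's inequality, the sum in (I3) is at most $B_nm^{1-1/r}o_P(n^{1/r})=o_P(1)$. ∎

### A.4. Proof of Theorem 4

The examples are mixtures of randomly translated periodic functions, in the spirit of the counterexamples in [7,8]. We need their peaks to be nested as tightly as (2) permits. At the critical exponent we use the standard logarithmic cutoff of potential theory. Write $|x|=\max_j|x_j|$, and call a closed ball of this norm a *cube*.

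**Lemma 2.** *Let $0<\alpha\le1$ and $2\alpha\le g$. There are a constant $C_0$, numbers $0<\delta_j\le1/8$, and stationary fields $\xi_j:\mathbb R^g\to[0,1]$, $j\ge1$, such that:*

(a) *$E\{\xi_j(s)-\xi_j(t)\}^2\le C_0\|s-t\|^{2\alpha}$;*

(b) *$|\xi_j(s)-\xi_j(t)|\le|s-t|/\delta_{j+1}$, and $\delta_{j+1}\le2^{-j}\delta_j$;*

(c) *$0<P(\xi_j(t)\neq0)\le2^{-j}$, and the supports of two independent copies of $\xi_j$ meet with probability at most $2^{-j}$;*

(d) *every cube of radius $\delta_j$ contains a cube of radius $\delta_{j+1}$ on which $\xi_j=1$;*

(e) *$\delta_{j+1}\ge1/N$ whenever $N\ge3$ and $1\le j\le\kappa(N^g)-C_0$.*

**Proof.** Let $[x]_0^1$ denote $x$ truncated to $[0,1]$. If $2\alpha<g$, put
$$\delta_{j+1}=\delta_j^{g/(g-2\alpha)},\qquad w_j=2\delta_{j+1},\qquad\psi_j(x)=[\,2-|x|/\delta_{j+1}\,]_0^1.$$
If $2\alpha=g$, so that $g$ is 1 or 2, put
$$\delta_{j+1}=\delta_j^2\exp(-\delta_j^{-g}),\qquad w_j=\delta_j^2,\qquad\psi_j(x)=[\,\delta_j^g\log(w_j/|x|)\,]_0^1.$$
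In both cases $\psi_j=1$ for $|x|\le\delta_{j+1}$, $\psi_j=0$ for $|x|\ge w_j$, and $\psi_j$ has Lipschitz constant at most $1/\delta_{j+1}$. Choose $\delta_1\le1/8$ so small that $w_j\le2^{-j-2}\delta_j$ for all $j$. Define
$$\xi_j(t)=\sum_{z\in\mathbb Z^g}\psi_j(t-U_j-\delta_jz),$$
where $U_j$ is uniform on $[0,\delta_j)^g$.

The summands have disjoint supports, which gives (b). Both probabilities in (c) are at most $(4w_j/\delta_j)^g\le2^{-j}$. Every point is within $\delta_j/2$ of $U_j+\delta_j\mathbb Z^g$, and $\delta_{j+1}\le\delta_j/2$, which gives (d).

At most two summands contribute to any increment of $\xi_j$. Hence
$$E\{\xi_j(t+u)-\xi_j(t)\}^2\le2\delta_j^{-g}I,\qquad I=\int_{\mathbb R^g}\{\psi_j(x+u)-\psi_j(x)\}^2dx.$$
To prove (a) we check that $I\le C\delta_j^g\|u\|^{2\alpha}$.

- If $2\alpha<g$, then $I\le C\delta_{j+1}^g\min(1,|u|/\delta_{j+1})^2\le C\delta_{j+1}^{g-2\alpha}|u|^{2\alpha}=C\delta_j^g|u|^{2\alpha}$.
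- If $g=1$ and $\alpha=1/2$, then $I\le\delta_j^2\int\log^2|1+u/x|\,dx=C\delta_j^2|u|$.
- If $g=2$ and $\alpha=1$, then $I\le\|u\|^2\int\|\nabla\psi_j\|^2=8\|u\|^2\delta_j^4\log(w_j/\delta_{j+1})=8\delta_j^2\|u\|^2$.

If $2\alpha<g$, then (e) follows from $\log(1/\delta_{j+1})=\{g/(g-2\alpha)\}^j\log(1/\delta_1)$. If $2\alpha=g$, the numbers $x_j=\delta_j^{-4}$ satisfy $x_{j+1}\le2^{x_j}$. Thus $x_j\le e_{j+j_1}$ for some fixed $j_1$. When $j+1+j_1<\log^*(N^g)$, we obtain $\delta_{j+1}^{-g}\le x_{j+1}<N^g$, which proves (e). ∎

**Proof of Theorem 4(i).** Apply Theorem 1 with $Z_{n,i}=n^{-1/2}\epsilon_i$ and $W_{n,i}=n^{-1/2}$. With probability at least $1-\eta$, the maximum is at most $(1+\eta)\kappa(p_n)+O_P(\sqrt n)$. This proves the upper bound.

For the lower bound, independently give each subject a *type* $j\ge1$, with probability proportional to $1/\{j\log^2(j+1)\}$. If subject $i$ has type $j$, let $\zeta_i$ be an independent copy of $\xi_j$. Put $\epsilon_i=\zeta_i-E\zeta_i(0)$. By Lemma 2, this field is stationary, has Lipschitz paths with oscillation at most one, and has a law in $\mathcal E_\infty$.

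Let $m=\lfloor\kappa(p_n)-C_0\rfloor$ and $j_0=\lceil\sqrt n\rceil$. For some $c>0$, the probability that one of the types $1,\dots,m$ is missing from the sample is at most
$$m\exp\big[-cn/\{m\log^2(m+1)\}\big]\to0.$$
Suppose that none is missing. Start from the cube of radius $\delta_{j_0+2}$ about the center $t_0$ of $T$. Apply (d) successively to one subject of each of the types $j_0+2,\dots,m$. By (e), the last cube contains a point $v\in V_n$, and all these $m-j_0-1$ subjects have $\zeta_i(v)=1$.

Let $\zeta_i'$ equal $\zeta_i$ if the type of $i$ is at most $j_0$, and zero otherwise. By (b) and (c),
$$|\zeta_i'(v)-\zeta_i'(t_0)|\le2^{-j_0},\qquad E\{\zeta_i(t_0)-\zeta_i'(t_0)\}\le2^{-j_0}.$$
Since all the $\zeta_i$ are nonnegative,
$$\sum_i\epsilon_i(v)\ge m-j_0-1+\sum_i\{\zeta_i'(t_0)-E\zeta_i'(t_0)\}-2n2^{-j_0}=\kappa(p_n)-O_P(\sqrt n).\qquad\blacksquare$$

**Proof of Theorem 4(ii).** We use types that occur only a few times in the sample. The observed maximum gains fully from each type that occurs in the smaller group. The bootstrap maximum gains fully only if such a subject also receives the right sign.

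*Step 1: constants.* Let the group sizes be $n'<n''$, and put $a_n=(n''/n')^{1/2}$, which tends to some $a>1$. Up to an overall sign, $b_{n,i}$ equals $a_n/\sqrt n$ in the smaller group and $-1/(a_n\sqrt n)$ in the larger. The residuals are $\epsilon_i-\bar\epsilon$. Both $S_n$ and $\hat S_n$ are linear in the errors and are unchanged when a common constant is added to them.

Fix $\lambda$ so large that
$$\mu_1=a-(a+a^{-1})e^{-\lambda\omega}\ >\ \mu_2=a-(a-a^{-1})e^{-\lambda\omega/2}.$$
Put $d=(\mu_1-\mu_2)/3$ and $\mu=(\mu_1+\mu_2)/2$. Let $\tau\in(0,1)$, to be chosen at the end. For large $n$ define
$$m(n)=\big\lfloor\min\{\sqrt n,\,(\kappa(p_n)-C_0)/2\}\big\rfloor,\qquad h(n)=\sqrt n/m(n).$$
Then $m(n)\to\infty$. Under the hypothesis for $\mathcal E_\infty$, $h(n)$ is bounded on an infinite set of integers. Under the hypothesis for $\mathcal E_r$,
$$m(n)h(n)^r/n=\{n^{(r-2)/(2r-2)}/m(n)\}^{r-1}$$
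tends to zero along an infinite set. We shall choose $n_1<n_2<\cdots$ from the relevant set. Write $m_l=m(n_l)$, $h_l=h(n_l)$ and $n_0=1$.

*Step 2: the error law.* For each $l\ge1$ and $m_l<j\le2m_l$, a subject belongs to *block $l$ and type $j$* with probability $\lambda/n_l$. Its image $\zeta_i$ is then an independent copy of $h_l\xi_j$. With the remaining probability, $\zeta_i=0$. Put $\epsilon_i=\zeta_i-E\zeta_i(0)$.

We choose the $n_l$ successively, so large that
$$\lambda/m_l\le\tau^22^{-l},\qquad m_l/n_l\le2^{-l}/n_{l-1}, \tag{10}$$
and, in the case of $\mathcal E_r$, also $m_lh_l^r/n_l\le2^{-l}$. One further requirement is added below. Since $h_l\ge1$,
$$\sum_l\frac{\lambda m_l}{n_l}\le\sum_l\frac{\lambda m_lh_l^2}{n_l}=\sum_l\frac\lambda{m_l}\le\tau^2. \tag{11}$$
So the probabilities are admissible. By Lemma 2, the field is stationary, has Lipschitz paths, and has a law in the required class.

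Let $\epsilon_i^{(l)}$ be the centered version of $\zeta_i1\{i\text{ is in a block before }l\}$. Its law depends only on $n_1,\dots,n_{l-1}$, and its paths have a deterministic bound and a deterministic Lipschitz constant. By (11), its variance is at most $\tau^2$ and its mean square increments are at most $C_0\tau^2\|s-t\|^{2\alpha}$.

For fixed $l$, the Jain–Marcus theorem [13, 2.11.13] shows that each of
$$\sum_ib_{n,i}\epsilon_i^{(l)},\qquad\sum_ic_ib_{n,i}\epsilon_i^{(l)},\qquad n^{-1/2}\sum_i\epsilon_i^{(l)}$$
converges weakly, as $n\to\infty$, to a Gaussian process with the covariance of $\epsilon_1^{(l)}$. By Dudley's bound, its expected supremum norm is at most $C\tau$, where $C$ depends only on $g$ and $\alpha$. Convergence of the third sum shows that centering the residuals has a negligible effect.

Let $F_n^{(l)}$ and $\hat F_n^{(l)}$ be the two maxima computed from the errors $\epsilon_i^{(l)}$. By Markov's inequality for the limit, we may add the requirement that
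$$P(F_{n_l}^{(l)}\ge d)+P(\hat F_{n_l}^{(l)}\ge d)\le3C\tau/d. \tag{12}$$
This completes the choice of the $n_l$.

*Step 3: the contribution of block $l$.* Take $n=n_l$, $m=m_l$ and $h=h_l$, and let $l\to\infty$. By (10), the probability that some subject belongs to a later block is at most $\lambda2^{-l}$. By Lemma 2(c), the probability that two subjects of block $l$ have the same type and overlapping supports is at most $\lambda^22^{-m}$. We work outside these two events.

Let $\zeta_i^\circ=\zeta_i1\{i\text{ is in block }l\}$. At any point, at most one subject of each type has $\zeta_i^\circ\ne0$. The coefficient $hb_{n,i}$ is $a_n/m$ in the smaller group and $-1/(a_nm)$ in the larger.

Let $Q$ be the proportion of the $m$ types of block $l$ that have no subject in the smaller group. Let $Q^\pm$ be the proportion that have no subject in the smaller group with $c_i=\pm1$. Each of these is an average of $m$ pairwise negatively correlated indicators. Their means are $(1-\lambda/n)^{n'}$ and $(1-\lambda/(2n))^{n'}$, respectively. Hence, in probability,
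$$Q\to e^{-\lambda\omega},\qquad Q^\pm\to e^{-\lambda\omega/2}.$$

Start from a cube of radius $\delta_{m+1}$ in $T$, and go through the types $j=m+1,\dots,2m$. If type $j$ has a subject in the smaller group, use Lemma 2(d) to pass to a subcube of radius $\delta_{j+1}$ on which that subject's image equals $h$. Otherwise pass to any subcube of that radius. By Lemma 2(e), the last cube contains some $v\in V_n$. At this point,
$$\sum_ib_{n,i}\zeta_i^\circ(v)\ge a_n(1-Q)-Q/a_n=\mu_1+o_P(1). \tag{13}$$
For the bootstrap sum, on the other hand,
$$\sup_{t\in T}\Big\{\pm\sum_ic_ib_{n,i}\zeta_i^\circ(t)\Big\}\le a_n(1-Q^\pm)+Q^\pm/a_n=\mu_2+o_P(1). \tag{14}$$
Centering changes this sum by $\bar\zeta^\circ(t)\sum_ic_ib_{n,i}$. This is uniformly $o_P(1)$, because $E\|\bar\zeta^\circ\|_T\le\lambda mh/n=\lambda/\sqrt n$.

*Step 4: conclusion.* By linearity and (12)–(14), along the sequence $n_l$,
$$P(F_n\le\mu)+P(\hat F_n\ge\mu)\le3C\tau/d+o(1).$$
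If $F_n>\mu$, then $\hat P_n\le P_c(\hat F_n\ge\mu)$. Markov's inequality therefore gives
$$P(\hat P_n>\gamma)\le P(F_n\le\mu)+\gamma^{-1}P(\hat F_n\ge\mu)\le\frac{3C\tau}{d\gamma}+o(1).$$
Neither $C$ nor $d$ depends on $\tau$. Taking $\tau$ small proves (4). ∎
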